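# Linear Regression for Heavy Tails: The Price of Not Knowing the Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider simple linear regression with a Pareto explanatory variable of tail index $\xi$ and independent errors. We compare estimators of the slope which do not know the error distribution with an oracle which does. If the error has a unimodal density, one geometric estimator without parameters is within a factor $Cn^{\kappa}$ of the oracle which has $n/(\log n)^6$ observations. Here $\kappa=(1-\xi)^2/(2-\xi)$ for $\xi<1$ and $\kappa=0$ for $\xi\ge1$. The bound is uniform over all unimodal densities, and for $1/2\le\xi<1$ no estimator has a smaller exponent. For a fixed error distribution with a finite moment of some positive order, a second estimator attains the oracle's mean square error up to $o(n^{-2\xi})$. The ratio of the two mean square errors tends to one under a fractional smoothness condition, which holds for Student errors if $\xi>1/2$ and for Pareto errors if $\xi>1$.

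**Keywords:** adaptive estimation; Hellinger distance; Pareto distribution; Pitman estimator; strip balance; unimodal density

## 1. Introduction

Our subject is the slope $a$ in the regression

$$Y_i=b+aX_i+Y_i^*\qquad i=1,\dots,n. \tag{1}$$

The explanatory variables have a Pareto distribution with tail index $\xi>0$. The errors are iid with df $F$ and are independent of the $X_i$.

Balkema and Embrechts (2018) rank a dozen estimators for this model by simulation. They ask whether the winners are good in an absolute sense, compared with an estimator designed for the true error distribution. They also report an experiment in which knowledge of that distribution brings no gain. Their Poisson model suggests a reason: the many points on the left reveal $F$, and the few on the right locate the line.

We measure what knowledge of $F$ is worth. The benchmark is the *oracle*, the best estimator which may use $F$, $b$ and $\xi$. There are two answers.

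- **Uniformly over unimodal error densities**, there is a transition at $\xi=1$, where the mean of $X$ becomes infinite. Put

$$\kappa(\xi)=\frac{(1-\xi)^2}{2-\xi}\quad(\xi<1),\qquad \kappa(\xi)=0\quad(\xi\ge1). \tag{2}$$

  One estimator, which uses neither $F$ nor $\xi$, is within a factor $Cn^{\kappa(\xi)}$ of the oracle with $n/(\log n)^6$ observations (Theorem 1). No moments, symmetry or smoothness are needed. For $1/2\le\xi<1$ the exponent is exact (Theorem 2). It is $1/6$, $1/12$ and $1/20$ at $\xi=1/2$, $2/3$ and $3/4$.

- **For a fixed error distribution** with a finite moment of some positive order, unimodal or not, the oracle's mean square error is $(V+o(1))n^{-2\xi}$. A second estimator, again using neither $F$ nor $\xi$, attains the same constant $V$ (Theorem 3). This constant is positive for Student errors when $\xi>1/2$ and for Pareto errors when $\xi>1$.

The classical theory of adaptation, see Stone (1975), Bickel (1982) and Koul and Susarla (1983), concerns normal limits in which no single observation matters. For explanatory variables with infinite variance, Davis et al. (1992) and Samorodnitsky et al. (2007) derive limit laws for M-estimators and linear estimators. Finite sample results for an unknown error distribution are recent. See Gupta et al. (2023), Kao et al. (2024) and Wang and Gao (2026) for location, and Compton and Schramm (2026) for regression.

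The paper closest to ours is Compton and Valiant (2025). It treats the centre of a symmetric distribution. The oracle's rate is attained there, up to logarithms, for mixtures of a few symmetric log-concave densities with a common centre, and this is shown to be impossible for all symmetric unimodal densities. We take three ideas from that paper: tests based on intervals, random staircases as hard cases, and the convention of placing logarithms in the oracle's sample size. Our results show that in regression the obstruction depends on the tail of the explanatory variable, and that it disappears for $\xi\ge1$.

Section 2 fixes the benchmark. Section 3 introduces the Strip Balance estimator, and Section 4 applies it to unimodal errors. Section 5 contains the lower bound. Section 6 treats quadratic loss.

## 2. Background

Set $\lambda=1/\xi$. The variables $X_1>\dots>X_n$ are an ordered sample from the distribution with tail $x^{-\lambda}$ on $[1,\infty)$. Since $F$ is not assumed to be centred, we absorb $b$ into $F$ and set $b=0$. Write

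$$L=\log n,\qquad n_*=\lfloor n/L^6\rfloor .$$

In Sections 3 and 4 the positive constants $c,C$, and the meaning of "$n$ large", depend on $\xi$ only.

**Definition 1.** *The* oracle accuracy *$\Delta_n(F)$ is the infimum of all $r$ for which some estimator $T$, based on $n$ observations and allowed to depend on $F$ and $\xi$, satisfies $\mathbb P\{|T-a|>r\}\le1/4$ for every $a$.*

The squared Hellinger distance is $d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use three standard facts. The total variation distance is at most $d$. The square $d^2$ is subadditive over products. For two Poisson point processes, $d^2$ is at most the same integral formed with their mean measures. If $F$ has density $f$, put

$$h(t)=\int\Big(\sqrt{f(y)}-\sqrt{f(y-t)}\Big)^2dy,\qquad H(\delta)=\mathbb E\,h(\delta X).$$

**Lemma 1.** *Let $F$ have a density. If $\delta>2\Delta_n(F)$, then $H(\delta)\ge1/(4n)$. In particular $\Delta_n(F)>0$.*

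**Proof.** An estimator with accuracy $r<\delta/2$ shows that the samples with slopes $0$ and $\delta$ are at total variation distance at least $1/2$. Their squared Hellinger distance is at most $nH(\delta)$. The last claim follows since $H(\delta)\to0$ for $\delta\to0$. □

We also need the inequality of Okamoto (1959). For a binomial variable $S$,

$$\mathbb P\{|\sqrt S-\sqrt{\mathbb ES}|\ge x\}\le2e^{-x^2}\qquad x>0. \tag{3}$$

## 3. The Strip Balance Estimator

Pair each point on the right with a point on the left. Slide the left point along a line of slope $\alpha$ until it has the horizontal coordinate of its partner. If $\alpha$ is the true slope, the two points are exchangeable, and every region should contain about as many moved points as right points. We check this balance on unions of parallel strips.

There are too many such unions to check them all. The middle third of the sample therefore selects a short list. A large sample chooses the test and a small one performs it, as in the likelihood-free testing of Gerber and Polyanskiy (2024).

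### 3.1. The Definition

For $t\ne0$ define the *gap* of a set $A\subset\mathbb R$ by

$$\gamma(A,t)=\sqrt{F(A)}-\sup_{v\ge1}\sqrt{F(A-vt)}.$$

Let $\mathcal A_m$ be the class of unions of at most $m$ compact intervals, and set

$$G_m(t)=\frac n{L^2}\sup_{A\in\mathcal A_m}\gamma(A,t)_+^2 .$$

For $i\le n/3$ put $i'=n+1-i$ and $D_i=X_i-X_{i'}$. The $D_i$ decrease. The unpaired points are the *middle points*. Write $e_i(\beta)=Y_i-\beta X_i$ for the residuals at slope $\beta$.

A *pattern* $P$ is a set of pairs $(j,l)$ of middle indices. It determines the sets

$$A_P(\beta)=\bigcup_{(j,l)\in P}[e_j(\beta),e_l(\beta)].$$

Let $\hat\gamma_\beta$ be the gap computed from the empirical distribution of the middle residuals $e_j(\beta)$. For each $\beta\in\mathbb R$, $t\ne0$ and $m\le n$, choose a pattern with at most $m$ pairs which maximizes $\hat\gamma_\beta(A_P(\beta),t)$. Ties are broken by a fixed ordering of the patterns. Let $\mathcal L$ be the list of all patterns chosen.

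The list is short. For every pattern, the empirical gap is determined by the ordering of $t$ and the differences $e_j(\beta)-e_l(\beta)$. This ordering is constant on the faces of an arrangement of $O(n^4)$ lines in the $(\beta,t)$-plane. There are $O(n^8)$ faces, so $\#\mathcal L=O(n^9)$.

For slopes $\alpha,\beta$, a pattern $P\in\mathcal L$ and $N\le n/3$, put $A=A_P(\beta)$ and

$$S=\#\{i\le N: e_i(\beta)\in A\},\qquad S'=\#\{i\le N: e_{i'}(\beta)+(\alpha-\beta)D_i\in A\}.$$

The *mirrored counts* use $e_{i'}(\beta)$ and $e_i(\beta)-(\alpha-\beta)D_i$ instead.

**Definition 2.** *The slope $\alpha$ is* rejected *if, for some $\beta$, $P\in\mathcal L$ and $N$, the counts or the mirrored counts satisfy*

$$S-S'>6\sqrt{(S+S')L}. \tag{4}$$

*The* Strip Balance *estimate $\hat a_{\rm SB}$ is the midpoint of the infimum and supremum of the slopes which are not rejected. If that set is empty or unbounded, it is $(Y_1-Y_n)/D_1$.*

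The construction is unaffected by changes of coordinates $(x,y)\mapsto(p_1x+p_2,\ p_3x+p_4+p_5y)$ with $p_1,p_5>0$. The estimator is thus geometric in the sense of Balkema and Embrechts (2018).

### 3.2. The Basic Inequality

**Proposition 1.** *Let $\xi>0$, let $F$ be continuous and let $n$ be large. If $G=G_m(t)\ge10m$ for some $m\ge1$ and $t\ne0$, then*

$$\mathbb P\{|\hat a_{\rm SB}-a|>C|t|G^{-\xi}\}\le1/n .$$

**Proof.** We condition on the $X_i$ in the first three steps. Note that $m\le G\le n/L^2$.

*The true slope is not rejected.* Condition also on the middle errors and on the unordered pairs $\{Y_i^*,Y_{i'}^*\}$. Independent fair coins decide the order within the pairs. For $\alpha=a$, the two numbers tested for membership of $A$ are

$$Y_i^*+(a-\beta)X_i\qquad\text{and}\qquad Y_{i'}^*+(a-\beta)X_i .$$

Fix $P$. Which of these numbers lie in $A_P(\beta)$ is determined by the signs of $O(n^2)$ affine functions of $\beta$, and this collection of functions does not depend on the coins. So only $O(n^2)$ values of $\beta$ need be considered.

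For each of them $S+S'$ is fixed, and $S-S'$ is a sum of at most $S+S'$ independent fair signs. By Hoeffding's inequality, (4) has probability at most $n^{-18}$. The mirrored counts are treated in the same way, with $X_{i'}$ for $X_i$. There are $O(n^{12})$ tests in all, so $a$ is rejected with probability $O(n^{-6})$.

*The list contains a good set.* Let $\hat F$ be the empirical distribution of the middle errors. Cut the line into $n$ intervals of $F$-mass $1/n$. There are at most $(n+1)^{2m}$ unions of at most $m$ intervals with endpoints on this grid. Each $A\in\mathcal A_m$ lies between two such unions whose masses differ by at most $2m/n$. Apply (3) with $x^2=2m\log(n+1)+3L$. Outside an event of probability $O(n^{-3})$,

$$\big|\sqrt{\hat F(A)}-\sqrt{F(A)}\big|\le C\sqrt{mL/n}\qquad A\in\mathcal A_m .$$

The class $\mathcal A_m$ is translation invariant, so $|\hat\gamma_a-\gamma|\le2C\sqrt{mL/n}$ on $\mathcal A_m$. Shrinking each interval to the convex hull of the middle errors in it does not decrease $\hat\gamma_a$. Hence the pattern $P$ chosen for $(a,t,m)$ gives a set $A=A_P(a)$ with

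$$\gamma(A,t)\ge L\sqrt{G/n}-4C\sqrt{mL/n}\ge\tfrac12L\sqrt{G/n}. \tag{5}$$

*Distant slopes are rejected.* Condition on the middle errors and assume (5). Take $\beta=a$, this pattern $P$, and $N=\lceil n/G\rceil$. Then $L^2\le N\le n/8$. Suppose $t>0$; for $t<0$ the roles of the counts and the mirrored counts are interchanged. Put $p=F(A)$ and $p'=\sup_{u\ge t}F(A-u)$.

The count $S$ is binomial $(N,p)$. For $\alpha\ge a+t/D_N$, the count $S'$ is a sum of independent indicators with means at most $p'$. Its maximum over this half line is attained at the endpoint, or at an $\alpha$ for which some $Y_{i'}^*+(\alpha-a)D_i$ is an endpoint of $A$. There are $O(n^2)$ such candidates. Given the error which defines a candidate in the half line, the other indicators are still independent with means at most $p'$.

By (3), outside an event of probability $O(n^{-7})$,

$$\sqrt S\ge\sqrt{Np}-3\sqrt L,\qquad \max_\alpha\sqrt{S'}\le\sqrt{Np'}+3\sqrt L+1 .$$

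Together with (5) this gives $\sqrt S-\sqrt{S'}\ge L/2-7\sqrt L>6\sqrt L$, which implies (4). The mirrored counts reject all $\alpha\le a-t/D_N$ in the same way. Thus $|\hat a_{\rm SB}-a|\le|t|/D_N$ with probability $1-O(n^{-3})$.

*The design.* The number of $X_i$ above $(n/2N)^\xi$ is binomial with mean $2N$. The number below $2^\xi$ is binomial with mean $n/2$. By (3), both are at least $N$ with probability $1-O(n^{-3})$. Since $n/2N\ge4$, we then have $D_N\ge(1-2^{-\xi})(n/2N)^\xi\ge cG^\xi$. □

### 3.3. Two Examples

**Example 1.** Let $F$ be continuous, let $A$ be its interquartile interval and let $t$ be the length of $A$. Then $\gamma(A,t)\ge\sqrt{1/2}-1/2$. With probability $1-1/n$, the error in the slope is at most $Ct(L^2/n)^\xi$. The tails of $F$ do not enter, in agreement with the simulations of Balkema and Embrechts (2018).

**Example 2.** Let $F$ be a Pareto distribution with lower endpoint $y_0$. Take $A=[y_0,y_0+t]$ with $F(A)=10L^2/n$. Then $G_1(t)\ge10$, and the error is $O(L^2/n)$ with probability $1-1/n$. For $\xi<1$ this is of smaller order than $n^{-\xi}$.

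## 4. Unimodal Errors

A density is *unimodal* if it is non-decreasing to the left of some point, a mode, and non-increasing to the right. It may be unbounded.

**Theorem 1.** *For each $\xi>0$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $a$ and every $F$ with a unimodal density,*

$$\mathbb P\{|\hat a_{\rm SB}-a|>Cn^{\kappa(\xi)}\Delta_{n_*}(F)\}\le1/n .$$

We first turn a Hellinger integral into the gap of a single set. This is the thresholding argument of Bhatt et al. (2021) and Pensia et al. (2024).

**Lemma 2.** *Let $t>0$ and let $n$ be large. Suppose that $0\le g<\varphi\le f$ on a set $J$, and that $f(y-u)\le g(y)$ for $y\in J$ and $u\ge t$. Put $\rho=1-\sqrt{g/\varphi}$. If $I=\int_J(\sqrt\varphi-\sqrt g)^2\ge1/n$, then one of the sets $A_z=\{y\in J:\rho(y)\ge z\}$, $z>0$, satisfies $\gamma(A_z,t)\ge\sqrt{cI/L}$.*

**Proof.** For $u\ge t$ we have $F(A_z-u)\le(1-z)^2F(A_z)$. Hence $\gamma(A_z,t)\ge z\sqrt{F(A_z)}$. Let $z$ run through the $O(L)$ powers of $1/2$ in $[1/n,1]$. Then

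$$I\le\int_J\rho^2f\le4/n^2+4\sum_zz^2F(A_z).$$

One of the terms in the sum is at least $cI/L$. □

**Proof of Theorem 1.** Place the mode at the origin and put $\delta=3\Delta_{n_*}(F)$. By Lemma 1,

$$\int_1^\infty h(\delta x)x^{-\lambda}\,\frac{\lambda\,dx}x=H(\delta)\ge\frac{L^6}{4n}.$$

The range $x>n^\xi$ contributes at most $2/n$, and $\lambda\,dx/x$ has mass $L$ on $[1,n^\xi]$.So there is a shift $s\ge\delta$ with

$$h(s)\ge c\nu L^5/n,\qquad \nu:=(s/\delta)^\lambda\ge1. \tag{6}$$

We shall find $m,t,K,B$ with $B\ge m$, $|t|\le3Ks$ and $G_m(t)\ge10B\nu$. Since $s=\delta\nu^\xi$, Proposition 1 then bounds the error by

$$C\delta KB^{-\xi}. \tag{7}$$

It remains to achieve $KB^{-\xi}\le Cn^{\kappa}$.

*Decomposition of $h(s)$.* Reflecting $F$ only changes the sign of $t$. We may therefore assume that the points with $f(y)>f(y-s)$ contribute at least half of $h(s)$. These points satisfy $y\le s$. For $k\ge1$, and for powers of two $R\le n$, put

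$$r_k=\sqrt{f(-ks)},\qquad d_k=r_k-r_{k+1}\ge0,\qquad T_R=r_R-r_{2R},$$

$$I_0=\int_{-s}^s(\sqrt f-r_2)_+^2,\qquad I_R=s\sum_{R\le k<2R}d_k^2 .$$

On $[-(k+1)s,-ks]$ we have $\sqrt{f(y)}-\sqrt{f(y-s)}\le d_k+d_{k+1}$. Also $ks\,r_k^2\le1$, and so $s\sum_{k\ge n}d_k^2\le sr_n^2\le1/n$. It follows that

$$h(s)/2\le I_0+4\sum_RI_R+4/n .$$

By (6), either $I_0$ or some $I_R$ is at least $c\nu L^4/n$.

*The mode.* Suppose it is $I_0$. Apply Lemma 2 with $J=\{|y|<s,\ f>r_2^2\}$, $\varphi=f$, $g=r_2^2$ and $t=3s$. By unimodality the sets $A_z$ are intervals, up to null sets. Hence $G_1(3s)\ge c\nu L\ge10\nu$, and we may take $K=B=1$.

*The flank.* Now suppose $I_R\ge c\nu L^4/n$. For an integer $K\ge1$ consider the disjoint intervals

$$J_j=(-jKs,-(j-1)Ks)\qquad j\ge1.$$

For $y\in J_j$ and $u\ge2Ks$, monotonicity gives

$$\sqrt{f(y)}\ge r_{jK},\qquad\sqrt{f(y-u)}\le r_{(j+1)K}. \tag{8}$$

With $K=R$, the single interval $J_1$ yields

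$$G_1(2Rs)\ge(n/L^2)\,Rs\,T_R^2 . \tag{9}$$

For $\xi<1$, let $M$ be the largest power of two not exceeding $n^{(1-\xi)/(2-\xi)}$. For $\xi\ge1$, let $M=1$. There are three cases.

(i) $R\le M$. Since $sT_R^2\ge I_R$, inequality (9) allows $m=1$ and $K=B=R$. The factor $KB^{-\xi}$ is $R^{1-\xi}$.

(ii) $R>M$, and the $M$ largest terms of $I_R$ make up at least half of it. Take $K=M$ and group the indices into the blocks $jM\le k<(j+1)M$. Retain the at most $M$ blocks which contain those terms. The $d_k$ are non-negative, so the sum over the retained blocks satisfies

$$\sum_jMs\,(r_{jM}-r_{(j+1)M})^2\ge MI_R/2 .$$

Apply Lemma 2 to the union of the corresponding intervals $J_j$, omitting those which contribute zero. Take for $\sqrt\varphi$ and $\sqrt g$ the constants in (8). Each $A_z$ is a union of at most $M$ intervals, and so $G_M(2Ms)\ge cM\nu L$. This allows $m=K=B=M$. The factor is $M^{1-\xi}$.

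(iii) $R>M$, and the $M$ largest terms make up less than half of $I_R$. The $d_k$ with $R\le k<2R$ sum to $T_R$, so each of the remaining ones is at most $T_R/M$. Hence $I_R/2\le sT_R^2/M$. Now (9) allows $m=1$, $K=R$ and $B=RM$. The factor is $R^{1-\xi}M^{-\xi}$. Moreover $RM\le G_1(2Rs)\le n$.

For $\xi\ge1$ all three factors are at most one. For $\xi<1$ they are at most

$$\max\big(M^{1-\xi},\ n^{1-\xi}/M\big)\le2n^{(1-\xi)^2/(2-\xi)}.\qquad\square$$

For $\xi\ge1$ the best accuracy has a simple description. Up to logarithms in the sample size, it is the opening of the wedge around the modal line which is expected to contain one sample point.

**Corollary 1.** *Let $\xi\ge1$, let $F$ have a unimodal density with mode $\mu$, and put $Q(\delta)=\mathbb P\{|Y^*-\mu|\le\delta X\}$. If $nQ(\delta)<1/8$, then $\Delta_n(F)\ge\delta/2$. If $nQ(\delta)\ge L^6$ and $n$ is large, then $\mathbb P\{|\hat a_{\rm SB}-a|>C\delta\}\le1/n$.*

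**Proof.** Take $\mu=0$. For $t>0$, unimodality gives

$$h(t)\le2\int(f(y)-f(y-t))_+\,dy\le2F(-t,t).$$

So $H\le2Q$, and Lemma 1 gives the first claim.

For the second, argue as for (6) with $F(-t,t)$ in place of $h(t)$. After a reflection, some $s\ge\delta$ satisfies

$$c\nu L^5/n\le F(-s,0)\le2I_0+2sr_2^2 .$$

We also have $r_2\le\sum_RT_R+(ns)^{-1/2}$. Thus either $I_0\ge c\nu L^4/n$, a case treated above, or $sT_R^2\ge c\nu L^3/n$ for some $R$. In the latter case (9) allows $K=B=R$ in (7), and $R^{1-\xi}\le1$. □

## 5. Staircases

The exponent (2) has an intuitive explanation. Take a density which rises in $m$ steps of height $1/m$. The oracle knows where the steps are and attains the accuracy $m/n$. The data locate each step only to within $m^2/n$, and this limits other estimators to $m^{2-\xi}/n$. They may also ignore the steps and attain $n^{-\xi}$. The loss is largest where these two rates agree. We now prove this.

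**Theorem 2.** *Let $1/2\le\xi<1$ and $\kappa'<\kappa(\xi)$. For all large $n$ and every estimator $T$, which may depend on $\xi$, there are a slope $a$ and a df $F$ with a bounded unimodal density on $[-1,2]$ such that*

$$\mathbb P\{|T-a|>n^{\kappa'}\Delta_{n_*}(F)\}\ge1/3 .$$

**Proof.** Fix $q\in(1,\lambda)$ and $\varepsilon>0$. Constants may now depend on these too. Then $q<2$ and $\mathbb EX^q<\infty$. Put

$$m=\lfloor n^{(q-1)/(2q-1)}\rfloor,\qquad w=m^2/n,\qquad\delta=w\,m^{-(1+2\varepsilon)/q}.$$

Since $m^3=o(n)$, we have $w\le1/(8m)$ for large $n$. Moreover

$$(\delta/w)^q=m^{-1-2\varepsilon},\qquad n\delta^q\le m^{-2\varepsilon}. \tag{10}$$

Let $z_j=(j-1/2)/m$. For $\theta\in[0,1]^m$ define

$$f_\theta(y)=\begin{cases}(1+y)^2&-1\le y\le0\\ 1+\#\{j:y>z_j+w\theta_j\}/m&0\le y\le1\\ 2(2-y)^2&1\le y\le2.\end{cases}$$

This function is unimodal and its integral lies in $[2,3]$. Let $F_\theta$ be the normalized distribution.

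The function $\sqrt{f_\theta}$ has variation at most $C$, and its increments over a distance $t>0$ are at most $C(t+1/m)$. On an interval of length $\min(t,1/4m)$ to the right of each step, $f_\theta(y)-f_\theta(y-t)\ge1/m$. Hence, uniformly in $\theta$,

$$c\min(t,1/m)/m\le h(t)\le C\big(t/m+\min(1,t^2)\big). \tag{11}$$

*The oracle.* Maximize the likelihood of $n_*$ observations over the grid $n^{-3}\mathbb Z$. Replacing the true slope by the nearest grid point $a_0$ changes the distribution of the sample by $o(1)$ in total variation, by (11) and $\mathbb EX<\infty$.

Under $a_0$, the likelihood at $a_0+u$ vanishes if $|u|>3$. By Markov's inequality for the square root of the likelihood ratio, it reaches the likelihood at $a_0$ with probability at most $e^{-n_*H(u)/2}$. For $|u|\ge mL^8/n$ this is at most $e^{-cL^2}$, by (11). Summing over $O(n^3)$ grid points gives

$$\Delta_{n_*}(F_\theta)\le2mL^8/n. \tag{12}$$

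*Three mixtures.* Let the $\theta_j$ be independent and uniform. Given $\theta$ and a function $\tau$, form the Poisson point process with mean measure

$$nf_\theta(y-\tau(x))\,dy\,\mathbb P\{X\in dx\}.$$

Let $P_0,P_1,P_2$ be its distributions, averaged over $\theta$, for

$$\tau_0=0,\qquad\tau_1(x)=\delta x\,1\{\delta x\le w\},\qquad\tau_2(x)=\delta x .$$

We show that the total variation distance between $P_0$ and $P_2$ tends to zero.

For fixed $\theta$, the squared Hellinger distance between the processes for $\tau_1$ and $\tau_2$ is at most

$$Cn\,\mathbb E[h(\delta X);\delta X>w]\le Cn\Big(\frac wm(\delta/w)^q+\delta^q\Big)\le Cm^{-2\varepsilon},$$

by (10), (11) and $nw/m=m$. So $P_1$ and $P_2$ are close.

To compare $P_0$ and $P_1$, consider the disjoint windows $z_j<y\le z_j+2w$. Under both measures, the restrictions to the $m$ windows and to the rest of the plane are independent. Indeed, window $j$ involves only $\theta_j$, and the rest does not involve $\theta$. Outside the windows the shift $\tau_1$ crosses no step, and $\sqrt{f_\theta}$ is Lipschitz between steps. That part contributes at most $Cn\mathbb E\tau_1(X)^2\le Cn\delta^q$ to $d^2(P_0,P_1)$.

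*One window.* In window $j$ take as reference the Poisson process with mean measure $\mu$ given by $n\beta^{-1}dy\,\mathbb P\{X\in dx\}$, where $\beta^{-1}=1+(j-1)/m$. Write $\mathbb E_\mu$ for its expectation. Given $\theta_j=\vartheta$, the mean measure under $P_i$ is $(1+\phi)\mu$, with

$$\phi(x,y)=\frac\beta m\,1\{y>z_j+w\vartheta+\tau_i(x)\}.$$

The likelihood ratio is $\Lambda_\phi=e^{-\int\phi\,d\mu}\prod(1+\phi)$, the product being over the points. The Poisson product formula and $\int\phi^2d\mu\le2$ give, for $p>0$,

$$\mathbb E_\mu\Lambda_\phi\Lambda_{\phi'}=e^{\int\phi\phi'd\mu},\qquad\mathbb E_\mu\Lambda_\phi^{-p}=e^{\int((1+\phi)^{-p}-1+p\phi)d\mu}\le e^{p(p+1)}. \tag{13}$$

Let $\Lambda_0,\Lambda_1$ be the averages over $\vartheta$ for $\tau_0,\tau_1$. Put $U=\tau_1(X)/w\in[0,1]$ and $\bar u=\mathbb EU$. For independent uniform $\vartheta,\vartheta'$ define

$$k=e^{\beta(2-\max(\vartheta,\vartheta'))},\qquad v=\bar u\,1\{\vartheta>\vartheta'\}+1\{\vartheta\le\vartheta'\}\,\mathbb E_U(U-\vartheta'+\vartheta)_+ .$$

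Since $nw=m^2$, the first formula in (13) yields

$$\mathbb E_\mu(\Lambda_1-\Lambda_0)^2=\mathbb E\,k\,(e^{-\beta\bar u}-2e^{-\beta v}+1)\le\mathbb E\,k\,(-\beta\bar u+\bar u^2/2+2\beta v).$$

The function $k$ is symmetric, so $2\mathbb Ek1\{\vartheta>\vartheta'\}=\mathbb Ek$ and the terms linear in $\bar u$ cancel. The second term of $v$ has mean at most $\mathbb EU^2/2$. Hence

$$\mathbb E_\mu(\Lambda_1-\Lambda_0)^2\le C\,\mathbb EU^2\le C\,\mathbb EU^q\le Cm^{-1-2\varepsilon}.$$

For any $r>0$,

$$(\sqrt{\Lambda_1}-\sqrt{\Lambda_0})^2\le(\Lambda_1-\Lambda_0)^2/r+r\,1\{\Lambda_0\le r\}.$$

By Jensen's inequality the second bound in (13) also holds for $\Lambda_0$. Take $r=m^{-\varepsilon}$ and $p=1/\varepsilon$. The window then contributes at most $Cm^{-1-\varepsilon}$ to the squared Hellinger distance. Summing over the windows gives $d^2(P_0,P_1)\le Cm^{-\varepsilon}$.

*Conclusion.* The processes for $\tau_0$ and $\tau_2$ have at least $n$ points with probability $1-o(1)$, uniformly in $\theta$. Given $\theta$ and this event, $n$ randomly chosen points form a sample from (1) with df $F_\theta$ and slope $0$ or $\delta$. The two mixtures are at distance $o(1)$. So for every $T$ there are $\theta$ and $a\in\{0,\delta\}$ with

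$$\mathbb P\{|T-a|\ge\delta/2\}\ge1/2-o(1).$$

By (12),

$$\frac{\delta/2}{\Delta_{n_*}(F_\theta)}\ge\frac{m^{1-(1+2\varepsilon)/q}}{4L^8}.$$

The exponent of $n$ on the right is $\frac{q-1}{2q-1}\big(1-\frac{1+2\varepsilon}q\big)$. It tends to $\kappa(\xi)$ as $q\uparrow\lambda$ and $\varepsilon\downarrow0$. □

## 6. The Quadratic Loss

The staircases change with $n$. We now fix $F$, allow constants to depend on it, and look for the exact mean square error. The oracle's minimax risk is

$$\mathcal R_n(F)=\inf_T\sup_a\mathbb E(T-a)^2 .$$

Call an estimator *equivariant* if adding $\alpha X_i$ to each $Y_i$ adds $\alpha$ to the estimate. Given the design, the ratios $Y_i/X_i$ form a location model. We use two classical results on such models.

- Suppose one observes $(a+W,Z)$, where $(W,Z)$ has a known distribution and $\mathbb EW^2<\infty$. The least quadratic risk of an equivariant estimator is $\inf_\phi\mathbb E(W-\phi(Z))^2$, and this is the minimax risk (Girshick and Savage 1951).
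- Suppose the errors have a known density $g$ and the loss $\ell(T-a)$ is bounded. An equivariant choice of a minimizer of

$$t\mapsto\int\ell(t-u)\prod_ig(y_i-uX_i)\,du \tag{14}$$

  has least risk among equivariant estimators (Pitman 1939; Lehmann 1983, Section 3.1).

**Definition 3.** *Let $k=2\lceil L\rceil+1$ and $\omega=k/D_{2k}$. Let $\tilde a$ be the median of the slopes $(Y_i-Y_{i'})/D_i$, $k<i\le2k$. Let $\hat g$ be the Gaussian kernel estimate with bandwidth $1/k$ formed from the residuals $e_j(\tilde a)$, $j>n/2$.*

*For $i\le k$ put $y_i=Y_i+N_i/k$, with independent standard normal $N_i$. Let $\hat T$ be the smallest minimizer of (14) for these $k$ points, with $g=\hat g$ and $\ell(v)=\min(v^2,4\omega^2)$. The* Empirical Pitman *estimate $\hat a_{\rm EP}$ is the projection of $\hat T$ on $[\tilde a-\omega,\tilde a+\omega]$, averaged over the $N_i$.*

Gaussian smoothing is used in a similar way by Stone (1975) and Gupta et al. (2023).

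**Theorem 3.** *Let $\xi>0$ and let $\mathbb E|Y^*|^\varepsilon<\infty$ for some $\varepsilon>0$. There is a finite constant $V=V(\xi,F)$ such that*

$$\lim n^{2\xi}\,\mathbb E(\hat a_{\rm EP}-a)^2=\lim n^{2\xi}\,\mathcal R_n(F)=V .$$

*If $F$ has a density with $\int_0^1h(t)t^{-1-\lambda}dt<\infty$, then $V>0$ and the ratio of the two risks tends to one.*

**Proof.** *The oracle.* Let $\Gamma_1<\Gamma_2<\cdots$ be a standard Poisson process. Let $V_j(F)$ be the least equivariant risk for the random design $\Gamma_1^{-\xi},\dots,\Gamma_j^{-\xi}$. It decreases in $j$, and we call its limit $V$.

The median of $j$ independent copies of $|Y^*|$ has tail at most $(Ct^{-\varepsilon})^{j/2}$. So each of its moments is bounded for large $j$. In particular $W={\rm med}_{i\le j}(Y_i^*\Gamma_i^\xi)$ has finite second moment for large odd $j$, and $V<\infty$.

We may write $X_i=(\Gamma_{n+1}/\Gamma_i)^\xi$, with $\Gamma_{n+1}$ independent of the $X_i$. Given the design, the least equivariant risk is homogeneous of degree $-2$ in the design. The least equivariant risk for the $j$ rightmost sample points is therefore

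$$V_j(F)/\zeta_n,\qquad\zeta_n=\mathbb E\Gamma_{n+1}^{2\xi}\sim n^{2\xi}. \tag{15}$$

This is the scaling relation of Balkema and Embrechts (2018). With $j=n$ it gives $n^{2\xi}\mathcal R_n(F)\to V$.

*Smoothing costs nothing in the limit.* Let $F_k$ be the distribution of $Y^*+N_1/k$, and let $g$ be its density. Fix a large odd $j$, take $W$ as above, and put $Z=(\Gamma_i,\ Y_i^*\Gamma_i^\xi-W)_{i\le j}$. In

$$V_j(F)=\inf_\phi\mathbb E(W-\phi(Z))^2$$

we may restrict to bounded continuous $\phi$, since these are dense in $L^2$. If each $Y_i^*$ is replaced by $Y_i^*+N_i/k$ and $k\to\infty$, then $W$ converges in $L^2$ and $Z$ converges almost surely. Hence $\limsup_kV_j(F_k)\le V_j(F)$. As $V_k(F_k)\le V_j(F_k)$ for $k\ge j$,

$$\limsup_kV_k(F_k)\le V. \tag{16}$$

*The initial estimate.* We have $|\tilde a-a|\le W'/D_{2k}$, where $W'$ is the median of the $k$ numbers $|Y_i^*-Y_{i'}^*|$. The variable $W'$ is independent of the design, and each of its moments is bounded for large $n$.

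The ratio $X_{2k}/X_{n+1-2k}$ equals $B^{-\xi}$, where $B$ is Beta$(2k,n-4k+1)$. Thus $D_{2k}\ge cB^{-\xi}(1-B)$, and $\mathbb ED_{2k}^{-p}=O((k/n)^{p\xi})$ for each $p>0$. It follows that

$$\mathbb E[(\tilde a-a)^2;|\tilde a-a|>\omega]\le\mathbb E[W'^2;W'>k]\,\mathbb ED_{2k}^{-2}=o(n^{-2\xi}). \tag{17}$$

*The density estimate.* Let $\tilde g$ be the kernel estimate formed from the errors themselves. Then $\|\hat g-\tilde g\|_1\le k|\tilde a-a|X_{\lceil n/2\rceil}$, which has mean $O(k(k/n)^\xi)$. Also ${\rm var}\,\tilde g(y)\le Ck\,g(y)/n$. Use the Cauchy–Schwarz inequality on $|y|\le\sqrt n$ and the moment condition outside. This gives

$$\mathbb E\|\hat g-g\|_1=O(n^{-c}). \tag{18}$$

*Comparison.* Condition on the design and on the errors with index $i>k$. This fixes $\hat g$ and $\omega$. The errors in $y_1,\dots,y_k$ are still independent with density $g$. Had their density been $\hat g$, the estimator $\hat T$ would be the best equivariant estimator for the loss $\ell$.

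Exchanging $g$ and $\hat g$ alters the $\ell$-risk of any estimator by at most $2\omega^2k\|\hat g-g\|_1$. Compare $\hat T$ with the best equivariant estimator for $g$ and quadratic loss. By (15),

$$\mathbb E\,\ell(\hat T-a)\le V_k(F_k)/\zeta_n+4k\,\mathbb E\big[\omega^2\|\hat g-g\|_1\big].$$

The last term is $o(n^{-2\xi})$, by the Cauchy–Schwarz inequality, (18) and $\|\hat g-g\|_1\le2$.

If $|\tilde a-a|\le\omega$, the squared error of the projection of $\hat T$ is at most $\ell(\hat T-a)$. Otherwise it is at most $4(\tilde a-a)^2$. Averaging over the $N_i$ does not increase the risk. So (16) and (17) give $\limsup n^{2\xi}\mathbb E(\hat a_{\rm EP}-a)^2\le V$. The risk of $\hat a_{\rm EP}$ does not depend on $a$, and hence is at least $\mathcal R_n(F)$. This proves the first claim.

*Positivity.* Under the integral condition,

$$H(\delta)\le\lambda\delta^\lambda\int_0^\infty h(t)t^{-1-\lambda}dt=C\delta^\lambda .$$

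Lemma 1 gives $\Delta_n(F)\ge cn^{-\xi}$. Chebyshev's inequality gives $\mathcal R_n(F)\ge\Delta_n(F)^2/4$. □

Student densities have finite Fisher information, so $h(t)=O(t^2)$ and the integral condition holds for $\xi>1/2$. Bounded unimodal densities, the Pareto densities among them, have $h(t)=O(t)$, and the condition holds for $\xi>1$.

## 7. Conclusions

Heavy tails in the explanatory variable can replace knowledge of the error distribution. For unimodal error densities and $\xi\ge1$, that knowledge is worth at most a constant factor in accuracy and a power of $\log n$ in the sample size. For $1/2\le\xi<1$ it can be worth a power of $n$, and (2) gives the exact exponent. For a fixed Student distribution and $\xi>1/2$ it is asymptotically worth nothing, even in the constant of the mean square error.

The results have three limitations.

1. For $\xi<1/2$ Theorem 1 holds, but we do not claim that its exponent is the best one.
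2. The power of the logarithm has not been optimized. We do not know whether a fixed fraction of the sample can take the place of $n_*$.
3. The two estimators show what is attainable. We have given no fast algorithm for them, and our bounds say nothing about their performance at $n=100$.
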